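\documentclass[12pt]{article}
\usepackage{latexsym}
\usepackage{amssymb}

\newcommand{\proof}{{\noindent \bf Proof. }}
\newtheorem{thm}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\N}{{\mathbb N}}
\newcommand{\U}{{\cal L}}
\newcommand{\lR}{\underline{R}}


\begin{document}
\title{\bf ON THE SMALLEST PERMUTATION CAPACITY OF AN ORIENTED PATH}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that every orientation of the infinite path on the natural numbers has
permutation capacity greater than $3/4$, and that the alternating orientation has
capacity at most $\frac{1}{2}\log_2 3$. Hence the infimum over all orientations lies
between $0.7509$ and $0.7925$. The best earlier bounds known to us are about $0.72$
and $1$. We also show that the consistently oriented path has capacity greater than
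$0.794$. Thus the capacity depends on the orientation, and a conjecture of Cohen,
Fachini and K\"orner is false.
\end{abstract}

\section{A puzzle with arrows}

An adversary draws an arrow between every two consecutive natural numbers, choosing
the directions at will. How many orderings of the first $n$ numbers can we then
produce so that, whichever of them is written above whichever other, some column shows
the tail of an arrow above its head? Without the arrows this is the problem of
colliding permutations of K\"orner and Malvenuto \cite{KM}. The arrows were added by
Cohen, Fachini and K\"orner \cite{CFK}. We will see that against the best adversary
the answer, for large $n$, is between $1.682^n$ and $1.733^n$. We will also see that
an adversary who lets all the arrows point the same way concedes exponentially more
than necessary.

\section{Background for the information theorist}

In a zero--error code in the sense of Shannon \cite{Sh}, any two codewords have a
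coordinate where they show the two ends of an edge of a given graph. If the graph is
directed and the requirement is imposed on ordered pairs of codewords, the best rate
is the Sperner capacity studied by Gargano, K\"orner and Vaccaro \cite{GKV},
\cite{GGKV}. Permutation capacity is the analogue in which the alphabet is infinite
and a codeword of length $n$ uses each of the first $n$ symbols exactly once.

We borrow two tools from the finite theory. Lower bounds on Sperner capacity come from
transitive tournaments, which can be converted into codes with no loss of rate
\cite{GKV}. Upper bounds come from the rank of a suitable matrix. The rank method goes
back to Haemers \cite{H}, and was developed for digraphs by Calderbank, Frankl,
Graham, Li and Shepp \cite{Cfive}, Blokhuis \cite{Bl} and Alon \cite{Al}.

\section{Permutations and oriented paths}

Let $L$ be the graph on $\N=\{1,2,\dots\}$ in which consecutive numbers are adjacent,
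and let $\U$ be the family of its orientations. Fix $G\in\U$. Following \cite{CFK}, we
denote by $N(G,n)$ the maximum size of a set of permutations of $[n]$ in which every
ordered pair $\pi,\rho$ of distinct members satisfies $(\pi(i),\rho(i))\in E(G)$ for
some $i\in[n]$. With binary logarithms, put
$$R(G)=\limsup_{n\to\infty}\frac{1}{n}\log N(G,n),\qquad
\lR(G)=\liminf_{n\to\infty}\frac{1}{n}\log N(G,n).$$
We call $R(G)$ the {\it permutation capacity} of $G$. In \cite{CFK} it is defined as a
limit, but the Remark after Theorem \ref{thm:main} shows that this limit need not
exist. We therefore prove our lower bounds for $\lR$ and our upper bounds for $R$.

A vertex of degree two in an oriented path is {\it straight} if one of its edges
enters it and the other leaves it. Otherwise it is {\it turning}. In the
{\it thrupath} $L_c$ every edge points to its larger endpoint, so all the vertices
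from 2 on are straight. In the {\it alternating path} $L_a$ every edge points to its
even endpoint, so all of them are turning. Turning vertices give an upper bound.

\begin{lem}\label{lem:rank}
If $G\in\U$ has $m$ pairwise non--adjacent turning vertices in $\{2,\dots,n-1\}$, then
$$N(G,n)\leq 3^m\,2^{\,n-1-2m}.$$
In particular, $N(L_a,n)\leq 3^{n/2}$.
\end{lem}

\proof
Take a set of permutations attaining $N(G,n)$ and let it index the rows and the
columns of the real matrix
$$M(\pi,\rho)=\prod_{(u,v)}\left(\pi^{-1}(u)-\rho^{-1}(v)\right),$$
where $(u,v)$ runs over the $n-1$ edges of $G$ inside $[n]$. The diagonal entries are
non--zero. If $\pi\neq\rho$, then $(\pi(i),\rho(i))$ is an edge for some $i$, and the
factor of this edge vanishes. So $M$ has rank $N(G,n)$.

We regard $M$ as the entrywise product of $n-1$ matrices, one for each edge. Each of
these has rank at most 2. Let $v$ be one of the $m$ turning vertices. If both of its
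edges enter $v$, the entrywise product of their two matrices has the entries
$$\left(\pi^{-1}(v-1)-y\right)\left(\pi^{-1}(v+1)-y\right),\qquad y=\rho^{-1}(v).$$
Every row is a linear combination of the functions $1,y,y^2$ of $\rho$, so this product
has rank at most 3. If both edges leave $v$, the same argument applies to the columns.
The $m$ pairs of edges are disjoint, and the rank of an entrywise product is at most
the product of the ranks. This proves the first inequality. For $L_a$, use the
$\lfloor (n-1)/2\rfloor$ even vertices below $n$.
\hfill$\Box$

\medskip

The main result of this paper, Theorem \ref{thm:main}, gives
$$\frac{3}{4}<\inf_{G\in\U}R(G)\leq\frac{\log 3}{2}.$$

\section{Extreme capacities}

Write $R_{min}(L)$ and $R_{max}(L)$ for the infimum and the supremum of $R(G)$ over
$\U$. The main theorem of \cite{CFK} is
$R_{min}(L)\geq\frac{1}{3}\log 3\approx 0.528$, and the same paper reports Simonyi's
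improvement to $\frac{1}{4}\log 5\approx 0.580$. The work closest to ours is that of
Brightwell, Cohen, Fachini, Fairthorne, K\"orner, Simonyi and T\'oth \cite{B7}. By
recursive constructions of transitive tournaments of permutations, they raised the
bound to $\log\frac{1+\sqrt5}{2}\approx 0.694$ and further to $\log\gamma\approx 0.72$,
where $\gamma\approx 1.647$. We know of no later improvement, and of no upper bound on
$R_{min}(L)$ below the trivial value 1.

The authors of \cite{B7} also proved that codes which serve all the orientations at
once have a capacity strictly smaller than $R_{min}(L)$. At the other extreme, the
capacity of the undirected path is at least $\log 1.81$, see \cite{B7} and \cite{GKZ}.
By Lemma \ref{lem:rank} it is therefore strictly larger than $R_{min}(L)$.

These papers leave open whether two orientations can have different capacities. It was
conjectured in \cite{CFK} that $R_{max}(L)$ is attained by the alternating path.
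Propositions \ref{prop:alt} and \ref{prop:thru} below give
$$R(L_a)\leq\log\sqrt3<\log 1.734<R(L_c).$$
Hence the conjecture is false, and $R_{min}(L)<R_{max}(L)$.

\section{Constructions}

We describe a permutation by listing the positions of the numbers $1,2,3,\dots$. Since
it only matters which positions coincide, we treat them as letters of an infinite
alphabet. The vertices of a finite oriented path are numbered $1,2,\dots,n$ along the
path. A {\it segment} of $G\in\U$ is a subpath on finitely many consecutive integers,
renumbered in this way.

\begin{defi}
A {\em word} is a finite sequence $f=f_1f_2\dots f_{|f|}$ of distinct letters. Let $P$
be an oriented path, finite or in $\U$, and consider words whose length does not
exceed its number of vertices. We write $f\to g$ if $P$ has an edge $(u,v)$ with
$u\leq|f|$, $v\leq|g|$ and $f_u=g_v$. A {\em chain} for $P$ is a finite list of words
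in which $f\to g$ whenever $f$ precedes $g$. If $P$ has $n$ vertices and all the words
have length $n$, the chain is {\em full}.
\end{defi}

A chain remains a chain if its letters are renamed injectively. If all the edges of
$P$ are reversed, the reversed list is a chain for the new path. So we may always
assume that the first edge is $(1,2)$.

Let $P_k$ denote $P$ with its first $k$ vertices deleted. For a word $f$ and a list
$C$, let $fC$ be the list of the concatenations $fg$, $g\in C$. We will often use the
following {\it substitution}. Take a chain for a finite path $P$, and replace each
word $f$ that is not of full length by $fC_f$, where $C_f$ is a full chain for
$P_{|f|}$ that avoids the letters of $f$. The result is a full chain for $P$. Indeed,
two words coming from the same $f$ are related through $C_f$, and any other two are
related through their prefixes.

The next lemma shows that the number of letters used by a chain does not matter. Its
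proof adapts the way dummy symbols are filled in by K\"orner, Malvenuto and Simonyi
\cite[Lemma 3]{KMS}, and then passes from transitive tournaments to codes as in
\cite{GKV}, \cite{CFK} and \cite{B7}.

\begin{lem}\label{lem:transfer}
Let $G\in\U$, $c>0$ and $z>1$. Suppose that, for every $k$, each $k$--vertex segment
of $G$ has a full chain of at least $cz^k$ words. Then $\lR(G)\geq\log z$.
\end{lem}

\proof
Fix $k$ and put $m=\lceil cz^k\rceil$. We claim that for every $h\geq0$, every segment
with $k(h+m)$ vertices has a full chain of $m^h$ words over any prescribed set $A$ of
$k(h+m)$ letters. For $h=0$ one word suffices. For $h>0$, take a full chain of $m$
words for the first $k$ vertices. It uses at most $km$ letters, so we may assume that
they all lie in $A$. By induction, for each of its words $f$ the remaining vertices
have a full chain of $m^{h-1}$ words over the $k(h-1+m)$ letters of $A$ missing from
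$f$. Substitution proves the claim.

Now fix $h$ as well, and put $\ell=k(h+m)$, $K=m^h$ and $t=\lfloor n/\ell\rfloor$. Cut
$[t\ell]$ into intervals $I_1,\dots,I_t$ of size $\ell$. Applying the claim to $I_j$
with $A=I_j$, we get a chain of $K$ words, each of which is a bijection of $I_j$ onto
itself. For ${\bf a}\in[K]^t$ let $\pi_{\bf a}$ be the permutation of $[n]$ whose
inverse acts on every $I_j$ as the $a_j$'th word of that chain and fixes the numbers
above $t\ell$. If $a_j<b_j$ for some $j$, then
$\pi_{\bf a}^{-1}(u)=\pi_{\bf b}^{-1}(v)=i$ for some edge $(u,v)$ and some $i$. This
says that $(\pi_{\bf a}(i),\pi_{\bf b}(i))\in E(G)$.

Of two distinct vectors with the same coordinate sum, each is smaller than the other
in some coordinate. The sum takes at most $tK$ values, so $N(G,n)\geq K^t/(tK)$ for
$n\geq\ell$. Therefore
$$\lR(G)\geq\frac{\log K}{\ell}=\frac{h}{h+m}\cdot\frac{\log m}{k}.$$
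Let first $h$ and then $k$ tend to infinity.
\hfill$\Box$

\medskip

Given $0<x<1$, define the {\it weight} of a list $X$ of words as
$W(X)=\sum_{f\in X}x^{|f|}$. For our two special orientations a single chain of
sufficient weight is all we need.

\begin{lem}\label{lem:weight}
Let $G$ be $L_a$ or $L_c$. If $G$ has a chain $X$ of non--empty words with
$W(X)\geq1$, then $\lR(G)\geq\log(1/x)$.
\end{lem}

\proof
All the $n$--vertex segments of $G$ are the same up to the reversal of all edges. Let
$d$ be the largest length of a word of $X$. We show by induction that these segments
have full chains of at least $x^{d-n}$ words. For $n\leq d$ one word suffices. For
$n>d$, substitution into $X$ gives at least $\sum_{f\in X}x^{d-n+|f|}\geq x^{d-n}$
words. Now apply Lemma \ref{lem:transfer}.
\hfill$\Box$

\medskip

The {\it profile} of an oriented path on $n$ vertices is the string that records, for
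the vertices $2,\dots,n-1$ in this order, whether they are straight (S) or turning
(T). The following three chains will be used throughout.

\begin{lem}\label{lem:five}
An oriented path whose profile begins with {\rm SS}, {\rm ST} or {\rm TT} has a chain
of five words whose lengths are, in some order, $2,3,3,4,4$. In the first two cases
only two letters occur as first letters of these words.
\end{lem}

\proof
Each chain is to be read downwards in the table below. Next to a word $f$ we list, for
the later words $g$ in their order, a letter $f_u=g_v$ that proves $f\to g$.
$$
\begin{array}{ll|ll|ll}
\multicolumn{2}{c|}{\rm SS}&\multicolumn{2}{c|}{\rm ST}&\multicolumn{2}{c}{\rm TT}\\
\multicolumn{2}{c|}{1\to2\to3\to4}&
\multicolumn{2}{c|}{1\to2\to3\leftarrow4}&
\multicolumn{2}{c}{1\to2\leftarrow3\to4}\\ \hline
ab   & (b,b,a,a) & ab   & (b,b,a,a) & aeb  & (a,a,b,b)\\
srb  & (s,b,r)   & srbe & (s,r,e)   & bar  & (r,b,r)\\
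asb  & (a,a)     & asb  & (a,a)     & eabr & (b,b)\\
saeb & (e)       & sare & (e)       & rb   & (r)\\
sare &           & sae  &           & erab &
\end{array}
$$
\hfill$\Box$

\medskip

The third chain already locates the capacity of the alternating path within a narrow
interval.

\begin{prop}\label{prop:alt}
Let $\alpha=1.6956\dots$ be the real root of $z^3=z^2+2$. Then
$$\log\alpha\leq\lR(L_a)\leq R(L_a)\leq\log\sqrt3.$$
\end{prop}

\proof
The chain for TT has weight $x^2+2x^3+2x^4$. This equals 1 for $x=1/\alpha$, because
$z^4-z^2-2z-2=(z+1)(z^3-z^2-2)$. The two bounds follow from Lemmas \ref{lem:weight}
and \ref{lem:rank}.
\hfill$\Box$

\medskip

For the thrupath we want to get past $\sqrt3=1.73205\dots$, and for this we use much
longer chains. They are grown by putting new letters in front of the words, in such a
way that a part of the chain is duplicated at every step.

\begin{prop}\label{prop:thru}
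$$\lR(L_c)>\log 1.734>\frac{\log 3}{2}.$$
\end{prop}

\proof
All the chains in this proof are chains for $L_c$, so $f\to g$ means that
$f_i=g_{i+1}$ for some $i$. This relation does not involve the first letter of $g$. It
is also preserved if we put one letter in front of $f$ and one in front of $g$.

Let us say that a chain $X$ {\it ends in} the chain $Y$ if, for some letters $s$ and
$a$, it consists of a possibly empty list $X_0$ followed by $saY$. Given such an $X$,
take two letters $p,q$ not occurring in it. Let $Z$ be a chain that avoids $s$ and $p$
and satisfies, for all $y\in Y$ and $w\in Z$,
\begin{equation}\label{eq:fit}
w_1=q,\quad\hbox{or}\quad w_2=a,\quad\hbox{or}\quad w_{j+2}=y_j\ \hbox{ for some } j.
\end{equation}
We claim that the four lists
$$pX_0,\qquad sqaY,\qquad psaY,\qquad spZ,$$
in this order, form a chain $X'$.

No sequence in these lists repeats a letter. The first and the third list together are
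$pX$, which is a chain. The second and the fourth list are chains because $Y$ and $Z$
are. For $f\in X_0$ and $y\in Y$ we have $f\to say$, hence $f\to qay$, and hence
$pf\to sqay$. The letter $s$ relates the second list to the third. The letter $p$
relates the first and the third list to the fourth. Finally, each alternative in
(\ref{eq:fit}) gives $sqay\to spw$. This proves the claim. The chain $X'$ ends in $Z$,
and
\begin{equation}\label{eq:step}
W(X')=xW(X)+x^3W(Y)+x^2W(Z).
\end{equation}

We will alternate between two choices of $Z$. For the first, fix $k\geq2$. Given
distinct letters $r,b,e_1,\dots,e_k$, let $U_k(r,b)$ be the list of the $k$ words
$$e_1b,\qquad re_2b,\qquad re_1e_3b,\qquad re_1e_2e_4b,\qquad\dots,$$
in which the $j$'th word is $re_1\dots e_{j-2}e_jb$ for $j\geq2$. The $i$'th word is
related to the next one by the letter $b$. It has $e_i$ in place $i$, while the
$j$'th word has $e_i$ in place $i+1$ whenever $j\geq i+2$. So $U_k(r,b)$ is a chain.
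Each of its words has first letter $r$ or second letter $b$, and its weight is
$$\mu_k=x^2+x^3+\dots+x^{k+1}.$$
Whatever $Y$ may be, $Z=U_k(q,a)$ with new letters $e_1,\dots,e_k$ is thus an
admissible choice.

The second choice is available when $Y=U_k(r,b)$. In this case $s,a,r,b$ are distinct,
since they all occur in one word of $X$. With a new letter $d$, let $Z$ be the list
$$V:\qquad qb,\qquad dab,\qquad qdb,\qquad dqrb.$$
Up to renaming, these are the first four words of the chain for SS in Lemma
\ref{lem:five}. The first three of them satisfy $w_1=q$ or $w_2=a$. The fourth has
$w_3=r$ and $w_4=b$, while every $y\in Y$ has $y_1=r$ or $y_2=b$. So (\ref{eq:fit})
holds. The weight of $V$ is
$$\nu=x^2+2x^3+x^4.$$

Start from a chain that ends in a copy of $V$, for instance $V$ itself with two new
letters put in front of all its words. Apply the first choice and then the second. The
resulting chain again ends in a copy of $V$, and by (\ref{eq:step}) the weight changes
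from $W$ to
$$x^2W+(x^2+x^4)\nu+2x^3\mu_k.$$
When this double step is iterated, the weights converge to
\begin{equation}\label{eq:limit}
\frac{(x^2+x^4)\nu+2x^3\mu_k}{1-x^2}.
\end{equation}
Take $x=0.5767$. Then $x^2+x^4>0.44319$, $2x^3>0.38360$ and $\nu>0.82679$. Since
$\mu_k$ tends to $x^2/(1-x)>0.7856$, we can fix $k$ with $\mu_k>0.7856$. The numerator
of (\ref{eq:limit}) then exceeds $0.6677$, while the denominator is less than $0.6675$.
So finitely many steps produce a chain of weight greater than 1. As $1/x>1.734$,
Lemma \ref{lem:weight} completes the proof.
\hfill$\Box$

\medskip

We turn to arbitrary orientations. Lemma \ref{lem:five} does not cover profiles that
begin with TS, and there we will use a weaker chain of two words. The danger is a
profile in which TS keeps repeating. Such a profile, however, also contains STS, and
for STS we have a better construction than that of Lemma \ref{lem:five}. The proof
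sets this gain against the loss.

\begin{thm}\label{thm:main}
Let $\lambda=1.6828\dots$ be the positive root of $z^5=z^3+4z+2$. Then
$\lR(G)\geq\log\lambda$ for every $G\in\U$, and
$$\frac{3}{4}<\log\lambda\leq\inf_{G\in\U}R(G)\leq\frac{\log 3}{2}.$$
\end{thm}

\proof
The upper bound follows from Lemma \ref{lem:rank}. For the lower bound put
$$x=1/\lambda,\qquad \tau=x+x^2,\qquad \sigma=1.033.$$
The equation of $\lambda$ says that $x^2+4x^4+2x^5=1$, or equivalently
\begin{equation}\label{eq:root}
x^2+2x^3\tau+2x^4=1.
\end{equation}
It gives $0.5942<x<0.5943<2^{-3/4}$, so $\log\lambda>3/4$. The numerical estimates
below all follow from
$$x>0.5942,\quad x^2>0.3530,\quad x^3>0.2097,\quad x^4>0.1246,$$
$$0.9472<\tau<0.9475.$$

For a finite oriented path $P$ define
$$\varphi(P)=\left\{
\begin{array}{ll}
\tau&\hbox{if the profile of $P$ begins with TS,}\\
\sigma&\hbox{if it begins with STS,}\\
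1&\hbox{otherwise.}
\end{array}\right.$$
Let $c=x^8/2$. By Lemma \ref{lem:transfer} it is enough to prove the following
statement.

\medskip
{\it Every oriented path $P$ on $n\geq1$ vertices has a full chain of at least
$c\,\varphi(P)\lambda^n$ words. If the profile of $P$ begins with {\rm S}, this chain
can be chosen so that at most two letters occur as first letters.}
\medskip

We use induction on $n$. For $n\leq8$ a single word suffices. Let $n\geq9$, assume
that the first edge is $(1,2)$, and write $\varphi_k=\varphi(P_k)$ for
$0\leq k\leq4$. By the induction hypothesis, substitution turns a word of length $k$,
$1\leq k\leq4$, into at least $c\lambda^n\cdot x^k\varphi_k$ words of length $n$.

The profile of $P_k$ is that of $P$ without its first $k$ symbols. Hence two
consecutive terms of the sequence $\varphi_0,\dots,\varphi_4$ cannot both equal
$\tau$. Moreover,
\begin{equation}\label{eq:between}
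\varphi_k=\varphi_{k+2}=\tau\quad\hbox{implies}\quad\varphi_{k+1}=\sigma,
\end{equation}
because the profile of $P_k$ then begins with TSTS. We distinguish three cases.

\medskip
\noindent{\it Case 1: the profile begins with} TS.
We substitute into the chain $a,\ ba$, and have to show that
$$x\varphi_1+x^2\varphi_2\geq\tau.$$
Here $\varphi_1\geq1$, so this is clear if $\varphi_2\geq1$. Otherwise
$\varphi_2=\tau$, and $\varphi_1=\sigma$ by (\ref{eq:between}). The left side is then
$x\sigma+x^2\tau>0.948>\tau$.

\medskip
\noindent{\it Case 2: the profile begins with} SS, TT {\it or} STT.
We substitute into the appropriate chain of Lemma \ref{lem:five}. This meets the
condition on first letters, and it remains to show that
$$x^2\varphi_2+2x^3\varphi_3+2x^4\varphi_4\geq1.$$
The largest of the three coefficients is $2x^3$. So if at most one of
$\varphi_2,\varphi_3,\varphi_4$ equals $\tau$, the inequality follows from
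(\ref{eq:root}). Otherwise $\varphi_2=\varphi_4=\tau$, and $\varphi_3=\sigma$ by
(\ref{eq:between}). The left side is then $(x^2+2x^4)\tau+2x^3\sigma>1.003$.

\medskip
\noindent{\it Case 3: the profile begins with} STS.
The first three edges are $(1,2)$, $(2,3)$ and $(4,3)$. The profile of $P_2$ begins
with S, so $P_2$ has a full chain $C$ of at least $c\lambda^n\cdot x^2\varphi_2$ words
with at most two first letters. Rename the letters of $C$ so that every word begins
with $r$ or $e$, and neither $a$ nor $s$ occurs. We claim that
$$ab,\qquad srbe,\qquad asb,\qquad saC$$
is a chain for $P$. Its first three words are those of the chain for ST in Lemma
\ref{lem:five}, and $saC$ is a chain. The words $ab$ and $asb$ are related to every
word of $saC$ by the letter $a$. A word of $saC$ has $r$ or $e$ in its third place,
and $srbe$ is related to it along the edge $(2,3)$ or $(4,3)$, respectively. This
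proves the claim.

The only first letters are $a$ and $s$. After substituting into the first three words,
we have to show that
$$2x^2\varphi_2+x^3\varphi_3+x^4\varphi_4\geq\sigma.$$
Here $\varphi_2\geq1$. If also $\varphi_3\geq1$, the left side is at least
$2x^2+x^3+x^4\tau>1.0337$. If $\varphi_3=\tau$, the profile of $P$ begins with STSTS,
so that $\varphi_2=\sigma$ and $\varphi_4\geq1$. The left side is then at least
$2x^2\sigma+x^3\tau+x^4>1.05$.

\medskip
The three cases cover all profiles, and the induction is complete.
\hfill$\Box$

\bigskip
\noindent{\bf Remark}
\medskip

There is a $G\in\U$ for which $\frac{1}{n}\log N(G,n)$ has no limit. Cut $\N$ into
intervals, each $j$'th one ($j\geq2$) being $j$ times as long as all the preceding
ones together. Orient the intervals of odd index as in $L_a$, those of even index as
in $L_c$, and the edges between intervals arbitrarily. At the right ends of the
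intervals of odd index, Lemma \ref{lem:rank} applies with $m=n/2-o(n)$. Hence
$\lR(G)\leq\log\sqrt3$. At the right end of an interval of even index and length
$\ell=n-o(n)$, permuting only that interval gives $N(G,n)\geq N(L_c,\ell)$. Hence
$R(G)>\log 1.734$ by Proposition \ref{prop:thru}.

\section{Repeated letters}

We have not determined $R_{min}(L)$, and we do not know whether $R(L_a)$ equals
$\frac{1}{2}\log 3$. We can, however, point out a limitation of the rank argument. The
proof of Lemma \ref{lem:rank} also bounds the size of full chains, the matrix being
triangular in that case. It even allows a word to repeat letters, as long as
consecutive letters differ.

For such relaxed words the bound is exact: the segment of $L_a$ on $[2m+1]$ has a full
chain of $3^m$ words, all beginning with $a$ or $b$. This is trivial for $m=0$. Given
such a chain $C$ for $m$, let $d$ be a new letter and let $C'$ be a copy of $C$ that
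avoids $a$ and $b$. Put $bd$ in front of the words of $C$ that begin with $a$, and
$ad$ in front of the others. Each of the new words has both $a$ and $b$ in the places
1 and 3, so the list can be continued by $abC'$ and then by $baC'$. This is the
required chain for $m+1$. Consequently, a better upper bound on $R(L_a)$ would have to
use the fact that non--consecutive numbers also occupy different positions.

It also remains open whether the thrupath attains $R_{max}(L)$, and whether
$R_{max}(L)<1$.

\end{document}
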